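# The exact price of block regularization in union support recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multivariate regression with $K$ tasks and uncorrelated Gaussian covariates, block $\ell_1/\ell_2$ regularization never has a higher support recovery threshold than separate Lassos, and its threshold can be $K$ times lower. We determine how far this guarantee extends to other covariances and other block norms. The number of tasks is fixed as the problem size grows.

If the active covariance has condition number at most $\kappa$, the worst-case ratio of the $\ell_1/\ell_2$ sparsity-overlap function to its Lasso counterpart is exactly $1+(1-1/K)(\kappa-1)$. Over unrestricted covariances, we give an exact formula for the worst-case ratio of any row norm, at rows where it is differentiable, against Lassos on any closed set of linear combinations of the responses. Against all combinations, this price is one for $\ell_1/\ell_q$ with $q\le2$. For $2<q<\infty$ it is exponential in $K$, with a rate that we identify, and for $\ell_1/\ell_\infty$ it is infinite once $K\ge3$. Finally, among norms with a finite price against the $K$ tasks and $r<K$ further combinations, the best gain on isotropic tasks has order $\max\{1,r/\log(eK/r)\}$.

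## 1 Introduction

Block norms pool evidence across regressions that are expected to use the same covariates. Obozinski, Wainwright and Jordan [15, 16] quantified the benefit for the $\ell_1/\ell_2$ norm through a *sparsity-overlap function* $\psi$, which determines the sample size needed to recover the union of the supports. When the active covariates are uncorrelated, $\psi$ never exceeds the corresponding quantity for the hardest separate Lasso, and it can be $K$ times smaller. They observed that correlations can reverse the comparison, and the discussion in [15] asks for a characterization of this adaptivity.

Several instances of harm are known. The journal version [16] gives correlated designs that favor the Lasso. For two tasks with standard Gaussian designs, Negahban and Wainwright [14] show that $\ell_1/\ell_\infty$ can lose a factor of up to two, a loss that the dirty model of Jalali et al. [10] avoids. In noiseless recovery, van den Berg and Friedlander [2] show that neither $\ell_1/\ell_1$ nor $\ell_1/\ell_2$ dominates the other. To our knowledge, the worst case over covariances has not been determined. We ask how large it is for a given norm, and how much gain is available to a norm that never harms.

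Specifically, we observe
$$Y=XB^*+W,\tag{1}$$
where $X\in\mathbb R^{n\times p}$, and $B^*\in\mathbb R^{p\times K}$ has non-zero rows $\beta_i^*$ on a set $S$ of size $s$. Given a norm $R$ on $\mathbb R^K$, we estimate $S$ by the row support of a solution of
$$\min_{B}\Big\{\frac1{2n}\|Y-XB\|_F^2+\lambda_n\sum_{i=1}^pR(\beta_i)\Big\}.\tag{2}$$
We compare (2) with Lassos that regress a *contrast* $Yu$ on $X$, for unit vectors $u$. The choices $u=e_k$ give the separate Lassos, and random contrasts were used by Mishali and Eldar [13]. The *price* of $R$ is its worst-case sample complexity relative to the hardest Lasso in a given set.

Our central result expresses this price through the signed measure that generates $R$. The price is not controlled by the distance between norms. For example, on $\mathbb R^3$ the $\ell_\infty$ and $\ell_2$ norms differ by a factor of at most $\sqrt3$. Yet there are problems with covariance tending to the identity on which $\ell_1/\ell_2$ and the Lasso on almost every contrast succeed with about $2s\log(p-s)$ samples, while $\ell_1/\ell_\infty$ fails at every sample size, for every deterministic choice of $\lambda_n$.

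Section 2 states the results and Section 3 proves them. Section 4 works out an explicit example.

### 1.1 Notation

We write $L=\log(p-s)$, $b_{\min}=\min_{i\in S}\|\beta^*_i\|_2$ and $\operatorname{sign}(0)=0$. The dual norm of $R$ is $R_*$, and $\mathbb S$ is the Euclidean unit sphere of $\mathbb R^K$. A point is *regular* if $R$ is differentiable there. Almost every point is regular, and for $\ell_q$ with $1<q<\infty$ every non-zero point is. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. The letters $c,C$ denote positive constants whose values may change.

## 2 Main results and some consequences

As in [15], the rows of $X$ are i.i.d. $N(0,\Sigma)$ with $\Sigma\succ0$. The noise $W$ is independent of $X$ and has i.i.d. $N(0,\sigma^2)$ entries. We fix $K\ge2$, $R$ and $\sigma$, and let $s$ and $p-s$ tend to infinity.

A method *succeeds* if, for some deterministic sequence $\lambda_n>0$, it has a unique solution with row support $S$ with probability tending to one. It *fails* if, for every deterministic sequence $\lambda_n>0$, the probability that some solution has row support $S$ tends to zero.

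When the rows of $B_S^*$ are regular, let $Z\in\mathbb R^{s\times K}$ have rows $\nabla R(\beta_i^*)$, let $a_j=\Sigma_{SS}^{-1}\Sigma_{Sj}$, and set
$$\psi_R=\max_{R(v)\le1}v^TZ^T\Sigma_{SS}^{-1}Zv,\qquad \eta_R=\max_{j\notin S}R_*(Z^Ta_j).$$
For $R=\ell_2$, these are the sparsity-overlap function of [15] and the irrepresentability constant of [1]. Their statistical meaning rests on the following assumptions.

(A0) **Signal:** The normalized rows $\beta_i^*/\|\beta_i^*\|_2$ lie in a fixed compact set of regular points, and $nb_{\min}^2/\max\{s,L\}\to\infty$.

(A1) **Spectrum:** The eigenvalues of $\Sigma_{SS}$ are bounded away from $0$ and $\infty$, and $\Sigma_{jj}\le1$ for $j\notin S$.

(A2) **Row sums:** $\|\Sigma_{SS}^{-1}\|_\infty$ and $\max_{j\notin S}\|a_j\|_1$ are bounded.

**Proposition 1.** *Assume (A0)–(A2), and fix $\nu>0$ and $\gamma\in(0,1]$.*

*(a) If $\eta_R\le1-\gamma$ and $n\ge2(1+\nu)\psi_RL/\gamma^2$, then (2) succeeds, and its largest row error is $o_P(b_{\min})$.*

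*(b) Suppose that $\Sigma_{S^cS}=0$, $\Sigma_{S^cS^c}=I$ and $n\le2(1-\nu)\psi_RL$. For any deterministic $\lambda_n>0$ and $\varepsilon_n\to0$, with probability tending to one, no solution has both row support $S$ and largest row error at most $\varepsilon_nb_{\min}$.*

This adapts the two theorems of [16] to general norms. It also holds for $K=1$, which is the Lasso.

### 2.1 Statement of main results

We begin with the comparison made in [15]. Let $S_k$ be the support of column $k$ of $B^*$, and let $z_k$ be its sign vector on $S_k$. The Lasso counterpart of $\psi_{\ell_2}$ for that task is $\psi_k=z_k^T(\Sigma_{S_kS_k})^{-1}z_k$.

**Theorem 1.** *For every $B^*$, and every $\Sigma_{SS}$ with condition number at most $\kappa$,*
$$\psi_{\ell_2}\le\Big[1+\Big(1-\frac1K\Big)(\kappa-1)\Big]\max_k\psi_k .$$
*For every $K$ and $\kappa$, equality is attained.*

We next allow any norm and any covariance. A *benchmark* is a non-empty closed set $U=-U\subseteq\mathbb S$ of contrasts. With $z_u=\operatorname{sign}(B_S^*u)$, put
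$$\psi_U=\max_{u\in U}z_u^T\Sigma_{SS}^{-1}z_u,\qquad\eta_U=\max_{u\in U}\max_{j\notin S}|a_j^Tz_u|.$$
Call $u$ *full* if $B^*_Su$ has no zero entry. For a full contrast, the quantities being maximized are those of Proposition 1 for the Lasso on $Yu$.

If $U$ is finite, all its contrasts are full for almost every $B_S^*$. If $U=\mathbb S$, both maxima are attained at full contrasts. This follows by convexity, because $z_u$ is the midpoint of $z_{u\pm\varepsilon u'}$ for generic $u'$ and small $\varepsilon$.

Suppose that
$$R(\beta)=\int_U|\langle\beta,u\rangle|\,d\rho(u)\tag{3}$$
for a finite, even, signed measure $\rho$. Such a measure is unique, since an even signed measure on $\mathbb S$ for which this integral vanishes identically is zero [18, §3.5]. Define
$$h(R,U)=\max_{R(v)\le1}\int_U|\langle v,u\rangle|\,d|\rho|(u),$$
and set $h(R,U)=\infty$ if there is no representation (3).

**Theorem 2.** *Let $R$ be a norm and $U$ a benchmark, and write $h=h(R,U)$.*

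*(a) Over all dimensions, all $\Sigma\succ0$ and all $B_S^*$ with regular rows, the smallest constants in $\psi_R\le C_1\psi_U$ and $\eta_R\le C_2\eta_U$ are $C_1=h^2$ and $C_2=h$.*

*(b) Let $1<H<h$ and $\nu>0$. There are two problem sequences in which every task has support $S$, the full contrasts are dense in $U$, and the following hold.*

- *(I) Assumptions (A1)–(A2) hold, with $\Sigma_{S^cS}=0$. For some constant $A$, the Lasso on each fixed full $u\in U$ succeeds when $n\ge AsL$, whereas (2) fails when $n\le H^2AsL$.*
- *(II) We have $\Sigma_{SS}=I$ and $\|\Sigma-I\|_2\to0$. The Lasso on each fixed full $u\in U$ succeeds when $n\ge2(1+\nu)sL/(1-1/H)^2$, whereas (2) fails for every sequence of sample sizes.*

Thus the price of $R$ is $h^2$. To evaluate it for the usual norms, let
$$g_q(\xi)=\frac1{2\pi}\int e^{-ix\xi}e^{-|x|^q}dx,\qquad A_q=\int|g_q(\xi)|\,d\xi .$$

**Theorem 3.** *Let $h_{q,K}=h(\ell_q^K,\mathbb S)$.*

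*(a) If $1\le q\le2$ or $K=2$, then $h_{q,K}=1$.*

*(b) If $2<q<\infty$, then $h_{q,K}<\infty$ and $\lim_{K\to\infty}h_{q,K}^{1/K}=A_q>1$.*

*(c) If $K\ge3$, then $h_{\infty,K}=\infty$.*

Our last result concerns what a norm of finite price can gain. For $g\sim N(0,I_K)$, define
$$\mathcal G(R)=\Big(\max_{R(v)\le1}\mathbb E\langle\nabla R(g),v\rangle^2\Big)^{-1}.$$
This is the almost sure limit of $s/\psi_R$ when $\Sigma_{SS}=I$ and the rows of $B_S^*$ are i.i.d. uniform on $\mathbb S$. Every full Lasso then has $\psi=s$, so $\mathcal G(R)$ is the gain on isotropic tasks. In particular, $\mathcal G(\ell_1)=1$ and $\mathcal G(\ell_2)=K$.

**Theorem 4.** *Let $1\le r<K$. Let $\mathcal G^*(K,r)$ be the supremum of $\mathcal G(R)$ over norms with $h(R,U)<\infty$ for some $U=\{\pm e_1,\dots,\pm e_K,\pm u_1,\dots,\pm u_r\}$. Then, up to universal constant factors,*
$$\mathcal G^*(K,r)\asymp\max\Big\{1,\frac r{\log(eK/r)}\Big\}.$$
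*This order is attained by a norm with $h(R,U)=1$.*

**Remarks:** Sequence (I) satisfies the design assumptions of [15] with the best possible mutual incoherence. Sequence (II) necessarily violates that incoherence assumption.

The convex geometry behind (3) is classical. A representation on $\mathbb S$ exists when the dual ball of $R$ is a generalized zonoid, and $h=1$ when it is a zonoid, that is, when $\rho\ge0$. Witsenhausen [19] characterized zonoids by finite inequalities. Averaging scalar recovery conditions over directions appears in Foucart and Gribonval [7].

As statements about measures, Theorem 3(a) and (c) are known [18, §3.5], as is the absence of a positive $\rho$ for $q>2$ and $K\ge3$ [5]. The new content of Theorems 2 and 3 is the identification of $h^2$ as the exact statistical price, together with its growth rate.

### 2.2 Some consequences

**Separate Lassos.** For $U=\{\pm e_k\}$, only weighted $\ell_1$ norms satisfy (3). Every norm that couples the tasks therefore has infinite price. No change of row norm can extend the original guarantee to all covariances and keep any coupling.

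**The guarantee that survives.** Theorems 2 and 3 give $\psi_{\ell_2}\le\psi_{\mathbb S}$ and $\eta_{\ell_2}\le\eta_{\mathbb S}$ for every $B^*$ and every $\Sigma$. In this sense $\ell_1/\ell_2$ never does worse than the hardest contrast. Its generating measure is uniform, so its price against any smaller benchmark is infinite.

**Beyond $q=2$.** By the same two inequalities, $\ell_1/\ell_2$ succeeds on the sequences of Theorem 2(b) with $U=\mathbb S$, at the sample sizes stated for the Lassos. Hence $\ell_1/\ell_q$ can need $A_q^{(2-o(1))K}$ times as many samples as $\ell_1/\ell_2$. With three tasks, $\ell_1/\ell_\infty$ can need arbitrarily many times as many. This happens with identical supports, the setting usually considered favorable to $\ell_1/\ell_\infty$.

**A small benchmark.** Taking $r=K-1$ in Theorem 4 gives a polyhedral norm with gain of order $K$. On regular rows and under every covariance, its $\psi$ and $\eta$ are bounded by those of $2K-1$ fixed contrasts, which include the original tasks. With $o(K)$ additional contrasts, a gain of order $K$ is impossible.

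## 3 Proofs

**Outline:** Theorem 1 reduces to one quadratic inequality per row. For Theorem 2, we show that $h$ is the best constant in a discrepancy inequality for finite lists of rows, and then turn a nearly extremal list into a regression problem. Theorem 3 tests (3) against product functions. Theorem 4 reduces to the Gelfand widths of the $\ell_1$ ball.

### 3.1 Proof of Theorem 1

We may assume $\kappa>1$, since the case $\kappa=1$ follows by letting $\kappa\downarrow1$. Put
$$P=\frac{1+(K-1)\kappa}{K},\qquad\theta=1-\frac1\kappa,\qquad\tau=\frac1{PK},$$
so that $P$ is the claimed factor. Rescale $\Sigma$ so that $G=I-\Sigma_{SS}$ satisfies $0\preceq G\preceq\theta I$.

Let $v$ be a unit vector attaining $\psi_{\ell_2}$. Set $w=Zv$, $x=\Sigma_{SS}^{-1}w$, $b=Gx$ and $e=x^TGx$. Then $x=w+b$, and
$$\psi_{\ell_2}=\|w+b\|_2^2-e,\qquad e\ge\|b\|_2^2/\theta .$$
Maximizing over $y$ supported on $S_k$, and using $y^TGy\ge2\tau y^Tb-\tau^2e$, we get
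$$v_k^2\psi_k=\max_y\{2v_ky^Tz_k-\|y\|_2^2+y^TGy\}\ge\sum_{i\in S_k}(v_kz_{ki}+\tau b_i)^2-\tau^2e .$$
Since $PK\tau^2=\tau<1$, it follows that
$$P\sum_kv_k^2\psi_k-\psi_{\ell_2}\ge\sum_{i\in S}\Big\{P\sum_{k:\,i\in S_k}(v_kz_{ki}+\tau b_i)^2-(w_i+b_i)^2+\frac{1-\tau}\theta b_i^2\Big\}.$$

We show that each summand is non-negative. Let $\zeta$ be row $i$ of $Z$, a unit vector with $m$ non-zero entries. Let $v'$ be $v$ with the entries outside the support of $\zeta$ set to zero, and put $d=\zeta-\operatorname{sign}(\zeta)/K$. Expanding, the summand equals
$$v'^T(PI-\zeta\zeta^T)v'-2b_i\,d^Tv'+Db_i^2,\qquad\text{where}\quad PD=1-\frac2K+\frac m{K^2}+\frac{(1-1/K)^2}{P-1}.$$
This quadratic form is non-negative provided $d^T(PI-\zeta\zeta^T)^{-1}d\le D$. Now
$$P\,d^T(PI-\zeta\zeta^T)^{-1}d=1-\frac{2\|\zeta\|_1}K+\frac m{K^2}+\frac{(1-\|\zeta\|_1/K)^2}{P-1},$$
which is at most $PD$ because $1\le\|\zeta\|_1\le K$. This proves the inequality.

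For equality, take disjoint supports of size $s/K$, positive coefficients, and $\Sigma_{SS}=I-\theta\mathbf 1\mathbf 1^T/s$. Then $\psi_k=(s/K)/(1-\theta/K)$, while $v=\mathbf 1/\sqrt K$ gives $\psi_{\ell_2}\ge\kappa s/K$. The ratio is at least $\kappa(1-\theta/K)=P$. ∎

### 3.2 The primal-dual witness and Proposition 1

We use the construction of [15]. Let $\widehat B_S$ solve (2) restricted to the rows in $S$, and put
$$\Theta=\frac{Y-X_S\widehat B_S}{n\lambda_n},\qquad\widehat Z=X_S^T\Theta .$$
Fitted values are unique, so $\Theta$ and $\widehat Z$ are functions of $(X_S,W)$. The rows of $\widehat Z$ satisfy $\widehat z_i\in\partial R(\widehat\beta_i)$.

By the optimality conditions, (2) has a solution supported in $S$ if and only if
$$R_*(\Theta^TX_j)\le1\quad\text{for all }j\notin S.\tag{4}$$
If these inequalities are strict and $X_S$ is injective, that solution is unique. Moreover,
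$$\Theta^TX_j=\widehat Z^Ta_j+\Theta^T\xi_j,\tag{5}$$
where $\xi_j=X_j-X_Sa_j$ is independent of $(X_S,W)$ and has i.i.d. centered Gaussian entries of variance at most one.

Suppose that (A1) holds and $n\ge csL$, and let $\widehat\Sigma=X_S^TX_S/n$. The singular values of an $n\times s$ standard Gaussian matrix lie within $\sqrt n\pm2\sqrt s$ with probability at least $1-2e^{-s/2}$ [4]. Hence $\|\widehat\Sigma^{-1}-\Sigma_{SS}^{-1}\|_2=O_P(\sqrt{s/n})$. A conditional variance computation gives the same order for $\|\widehat\Sigma^{-1}X_S^TW/n\|_F$. Since $\widehat B_S-B_S^*=\widehat\Sigma^{-1}(X_S^TW/n-\lambda_n\widehat Z)$, we obtain
$$\widehat B_S-B_S^*=-\lambda_n\Sigma_{SS}^{-1}\widehat Z+E,\qquad\|E\|_F=O_P\big((1+\lambda_n\sqrt s)\sqrt{s/n}\big).\tag{6}$$

We use two elementary facts. First, a subgradient at a non-zero point has dual norm one, so $\|Z\|_F^2\ge cs$ and $\psi_R\ge cs$. Second, $\partial R$ is bounded, invariant under positive scaling, and has a closed graph. Subgradients near a regular point are therefore close to the gradient there, uniformly over compact sets of regular points.

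**Proof of Proposition 1(a).** Here $n\ge csL$. Put $\varepsilon^2=\max\{s,L\}/(nb_{\min}^2)$, which tends to zero, and take $\lambda_n^2=L/(n\varepsilon)$. Each of $\sqrt{s/n}$, $\lambda_n$ and $\lambda_ns/\sqrt n$ is $O(\sqrt\varepsilon\,b_{\min})$. By (6) and (A2), the largest row error is $o_P(b_{\min})$. With probability tending to one no active row vanishes, and $\max_i\|\widehat z_i-\nabla R(\beta_i^*)\|_2=o_P(1)$. Consequently,
$$\max_jR_*(\widehat Z^Ta_j)\le1-\gamma+o_P(1).$$

Let $\Pi$ be the orthogonal projection onto the range of $X_S$. Then
$$M:=\Theta^T\Theta=\frac{\widehat Z^T\widehat\Sigma^{-1}\widehat Z}n+\frac{W^T(I-\Pi)W}{n^2\lambda_n^2}.$$
The last term is $O_P(\varepsilon/L)$, so
$$\max_{R(v)\le1}v^TMv\le\frac{\gamma^2+o_P(1)}{2(1+\nu)L}.$$
Given $(X_S,W)$, the vector $\Theta^T\xi_j$ is distributed as $M^{1/2}g$ times a scalar in $[0,1]$, where $g\sim N(0,I_K)$. Also $R_*(M^{1/2}g)^2\le\|g\|_2^2\max_{R(v)\le1}v^TMv$. A union bound for $\chi^2_K$ tails at level $(2+o(1))L$ gives
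$$\max_jR_*(\Theta^T\xi_j)\le\gamma/\sqrt{1+\nu}+o_P(1).$$
By (5), condition (4) holds strictly with probability tending to one. ∎

Let $\mathcal F$ be the event that some solution of (2) has row support $S$.

**Lemma 1.** *Assume (A1). Suppose that all but at most one of the columns $X_j$, $j\notin S$, are i.i.d. $N(0,I_n)$ and independent of $X_S$. For deterministic $\lambda_n$ and $v=v_n$ with $R(v)\le1$, the following hold on $\mathcal F$, outside an event of vanishing probability:*
$$\|\Theta v\|_2^2\le\frac{1+o(1)}{2L},\qquad v^T\widehat Z^T\Sigma_{SS}^{-1}\widehat Zv\le(1+o(1))\frac{(\sqrt n+2\sqrt s)^2}{2L}.\tag{7}$$
*In particular, there is $c_0>0$ such that (2) fails when $n\le c_0sL$.*

*Proof.* On $\mathcal F$, condition (4) gives $|X_j^T\Theta v|\le1$ for all $j\notin S$. Given $(X_S,W)$, at least $p-s-1$ of these variables are i.i.d. $N(0,\|\Theta v\|_2^2)$. Their maximum is $(1+o_P(1))\sqrt{2L}\|\Theta v\|_2$, which gives the first bound. The second follows from $\widehat Z=X_S^T\Theta$ and $\|X_S\Sigma_{SS}^{-1/2}\|_2\le\sqrt n+2\sqrt s$.

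Finally, $\|\widehat Z\|_F^2\ge cs$ on $\mathcal F$. If $n\le c_0sL$ with $c_0$ small, this contradicts (7) for one of the vectors $e_k/R(e_k)$. ∎

**Proof of Proposition 1(b).** By Lemma 1 we may assume $n>c_0sL$, so that $s=o(n)$. A solution with the stated accuracy has $\|\widehat Z-Z\|_F=o(\sqrt s)$. For $v$ attaining $\psi_R$, inequality (7) then gives $2\psi_RL\le(1+o(1))n$, a contradiction. ∎

### 3.3 Proof of Theorem 2

**Upper bounds.** Suppose that (3) holds. Taking symmetric difference quotients and using dominated convergence, at every regular $\beta$ we have
$$\langle\nabla R(\beta),v\rangle=\int_U\operatorname{sign}\langle\beta,u\rangle\,\langle u,v\rangle\,d\rho(u).\tag{8}$$
Hence $Zv=\int z_u\langle u,v\rangle\,d\rho(u)$. For any seminorm $Q$ on $\mathbb R^s$, it follows that
$$Q(Zv)\le h\,R(v)\max_{u\in U}Q(z_u).$$
The choices $Q(x)=\|\Sigma_{SS}^{-1/2}x\|_2$ and $Q(x)=\max_j|a_j^Tx|$ give $C_1\le h^2$ and $C_2\le h$.

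**A nearly extremal list.** For regular points $\beta_1,\dots,\beta_d$, define
$$\alpha=R_*\Big(\frac1d\sum_l\nabla R(\beta_l)\Big),\qquad\delta=\max_{u\in U}\Big|\frac1d\sum_l\operatorname{sign}\langle\beta_l,u\rangle\Big|.$$

**Lemma 2.** *If $0<H<h(R,U)$, there is a list with $\alpha>H\delta$. It can be chosen outside any prescribed Lebesgue-null set.*

*Proof.* Suppose that $\alpha\le H\delta$ for every list outside some null set. We show that $h\le H$.

For $\varphi\in L^1(\mathbb R^K)$, let $\mathcal T\varphi(u)=\int\varphi(x)\operatorname{sign}\langle x,u\rangle\,dx$. This is a continuous odd function on $U$. If $\|\varphi\|_1=1$, draw $x_l$ i.i.d. from the density $|\varphi|$ and put $\beta_l=\operatorname{sign}(\varphi(x_l))x_l$. Almost surely these points are regular and avoid the null set.

The gradient $\nabla R$ is odd and bounded, and halfspaces have finite VC dimension. Letting $d\to\infty$ and applying the uniform law of large numbers, we obtain
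$$\Big|\int\varphi\,\partial_vR\Big|\le HR(v)\max_U|\mathcal T\varphi| .$$
So $\mathcal T\varphi\mapsto\int\varphi\,\partial_vR$ is a well-defined bounded functional on a subspace of $C(U)$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\mu_v$ on $U$ with total variation at most $HR(v)$. We may replace $\mu_v$ by its odd part.

Write $\mathcal S\mu=\int\operatorname{sign}\langle\cdot,u\rangle\,d\mu(u)$ and $\mathcal C\mu=\int|\langle\cdot,u\rangle|\,d\mu(u)$. By Fubini's theorem, $\partial_vR=\mathcal S\mu_v$ almost everywhere. It remains to show that all the $\mu_v$ come from one measure.

For a unit vector $u$, the distributions $u_k\Delta|\langle\cdot,u\rangle|$ and $\partial_k\operatorname{sign}\langle\cdot,u\rangle$ both equal $2u_k$ times surface measure on $u^\perp$. Therefore
$$\Delta\,\mathcal C(u_k\mu)=\partial_k\,\mathcal S\mu .\tag{9}$$
Let $\rho=\sum_ku_k\mu_{e_k}$, an even measure on $U$. By (9), $\mathcal C\rho-R$ is harmonic. It grows at most linearly, so it is affine by Weyl's lemma and Liouville's theorem. It is also even and vanishes at the origin, so it is zero. Thus (3) holds.

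By (8), the odd measure $\mu=\mu_v-\langle u,v\rangle\rho$ satisfies $\mathcal S\mu=0$ almost everywhere. By (9) and the same argument, $\mathcal C(u_k\mu)=0$ for each $k$. Uniqueness for even measures gives $u_k\mu=0$ for each $k$, so $\mu=0$. Hence
$$\int|\langle u,v\rangle|\,d|\rho|=|\mu_v|(U)\le HR(v)$$
for all $v$, which means $h\le H$. ∎

**Construction of the problems.** Fix such a list, avoiding the coordinate hyperplanes and the hyperplanes $u^\perp$ for $u$ in a countable dense subset of $U$. Choose $v$ with $R(v)=1$ and $d^{-1}\sum_l\langle\nabla R(\beta_l),v\rangle=\alpha$.

Let $t$, a multiple of $d$, and the number of irrelevant covariates tend to infinity at arbitrary rates. Put $\omega=\min\{t,L\}^{-1/4}$. The support is $S=T\cup T_0$, where:

- $T$ carries $t/d$ copies of the list;
- $T_0$ carries $\lceil\omega t\rceil$ weak rows, each equal to $\omega\beta_1$.

Then $s=(1+o(1))t$. Whenever $n\ge csL$, assumption (A0) holds for $R$ and for the Lasso on each fixed full contrast. The weak rows will rule out large values of $\lambda_n$.

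We use two covariances, each equal to the identity except as stated.

- *Design I:* $\Sigma_{TT}=I-(1-1/\kappa)\mathbf 1\mathbf 1^T/t$, for a fixed $\kappa>1$. Its inverse is $I+(\kappa-1)\mathbf 1\mathbf 1^T/t\succeq\kappa\mathbf 1\mathbf 1^T/t$.
- *Design II:* one irrelevant covariate $j_0$ has covariance $a/t$ with each covariate in $T$, for a fixed $a>0$. Here $\|\Sigma-I\|_2=a/\sqrt t$.

For large $t$, both satisfy (A1), (A2) and the hypothesis of Lemma 1. Direct computation gives
$$\begin{aligned}\text{I:}&\quad\psi_R\ge\kappa\alpha^2t,\quad\psi_U\le(1+\kappa\delta^2)s,\quad\eta_U=0;\\ \text{II:}&\quad\eta_R=a\alpha,\quad\eta_U=a\delta,\quad\psi_U\le s.\end{aligned}\tag{10}$$
Take $\kappa$ so large that $\kappa\alpha^2>H^2(1+\kappa\delta^2)$. Since $H<h$ was arbitrary, (10) completes the proof of part (a).

**Failure for every regularization sequence.** For part (b), choose $A$ and $a$ such that
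$$2(1+\kappa\delta^2)<A<2\kappa\alpha^2/H^2,\qquad a\alpha>1,\qquad a\delta\le1/H .$$
The claims about the Lassos follow from (10) and Proposition 1(a).

Suppose that, for some $\lambda_n$, the probability of $\mathcal F$ stays bounded away from zero along a subsequence. By Lemma 1, eventually $n>c_0sL$ along it. On the rows in $T_0$, equation (6) reads
$$\widehat B_{T_0}+\lambda_n\widehat Z_{T_0}=B^*_{T_0}+E_{T_0}.$$
Since $\langle\widehat\beta_i,\widehat z_i\rangle\ge0$, the Frobenius norm of the left side is at least $\lambda_n\|\widehat Z_{T_0}\|_F$. On $\mathcal F$ this is at least $c\lambda_n\sqrt{|T_0|}$. Therefore, on $\mathcal F$,
$$c\lambda_n\le O(\omega)+O_P\Big(\frac{1+\lambda_n\sqrt s}{\sqrt{L\omega t}}\Big).$$
As $\omega\to0$ and $L\omega\to\infty$, this forces $\lambda_n\to0$.

Now (6) gives $\|\widehat B_S-B_S^*\|_F=o_P(\sqrt s)$. For any fixed distance, all but a vanishing fraction of the rows in $T$ are thus within that distance of their targets. The targets are finitely many regular points, and subgradients are bounded. Hence
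$$t^{-1}\mathbf 1^T\widehat Z_Tv=\alpha+o_P(1).$$

In Design I, inequality (7) now yields $n\ge(2-o(1))\kappa\alpha^2sL$. This contradicts $n\le H^2AsL$.

In Design II, equation (5) gives
$$X_{j_0}^T\Theta v=a\alpha+o_P(1)+O_P(1)\|\Theta v\|_2 .$$
On $\mathcal F$ the last term tends to zero by (7). Since $a\alpha>1$, this contradicts (4). ∎

### 3.4 Proof of Theorem 3

For part (a), the spaces $\ell_q^K$ with $1\le q\le2$ and all two-dimensional normed spaces embed isometrically in $L_1$. This is equivalent to (3) with $\rho\ge0$ [3, 11], and so $h=1$.

**Upper bound in (b).** The representation below follows the Fourier approach to $\ell_q$ norms in [11]. The function $f(x)=e^{-|x|^q}$ and its first two derivatives are square integrable. By Plancherel's theorem and Cauchy–Schwarz, $(1+|\xi|)g_q$ is integrable.

We have $\int g_q=1$. If $A_q=1$, then $g_q$ would be a probability density with variance $-f''(0)=0$, which is impossible. So $A_q>1$.

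Let $G(\xi)=\prod_{k\le K}g_q(\xi_k)$. The identity $|y|=\frac2\pi\int_0^\infty(1-\cos ty)\,t^{-2}dt$ and Fubini's theorem give
$$\int|\langle\beta,\xi\rangle|G(\xi)\,d\xi=\frac2\pi\int_0^\infty\frac{1-e^{-t^q\|\beta\|_q^q}}{t^2}\,dt=c_q\|\beta\|_q,$$
where $c_q>0$ depends only on $q$. The image of $c_q^{-1}\|\xi\|_2G(\xi)d\xi$ under radial projection is therefore the measure in (3). Since $\|v\|_q\le1$ implies $|\langle v,\xi\rangle|\le\|\xi\|_1$,
$$h_{q,K}\le c_q^{-1}KA_q^{K-1}\int|\xi g_q(\xi)|\,d\xi .$$

**A family of test functions.** Let $\chi$ be smooth, real and even, with $|\chi|\le1$ and support in $\{r_0\le|\xi|\le r_1\}$, where $r_0>0$. Let $\phi$ be the real Schwartz function with $\int\phi(x)e^{ix\xi}dx=\chi(\xi)$. For $1\le d<K$ and $x\in\mathbb R^d$, put
$$\Phi(x)=\prod_{k\le d}\phi(x_k),\qquad\beta(x)=(x,0,\dots,0,1)\in\mathbb R^K.$$

The integrals $\frac2\pi\int_0^M\sin(ty)\,dt/t$ converge boundedly to $\operatorname{sign}(y)$. Hence, for every $u$,
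$$\int\Phi(x)\operatorname{sign}\langle\beta(x),u\rangle\,dx=\frac2\pi\int_0^\infty\sin(tu_K)\prod_{k\le d}\chi(tu_k)\,\frac{dt}t .$$
The integrand vanishes unless $r_0\le t|u_1|\le r_1$. So the absolute value is at most $\frac2\pi\log(r_1/r_0)$, whatever the value of $d$.

For $R=\ell_q$ with $2<q\le\infty$, the point $\beta(x)$ is regular for almost every $x$. If $h_{q,K}<\infty$, integrating (8) with $v=e_K$ gives
$$\Big|\int\Phi(x)\,\partial_KR(\beta(x))\,dx\Big|\le\frac2\pi\,h_{q,K}\log\frac{r_1}{r_0}.\tag{11}$$

**Lower bound in (b).** Here $\partial_KR(\beta(x))=(1+\|x\|_q^q)^{-(1-1/q)}$. By the gamma integral, the integral in (11) equals
$$\frac1{\Gamma(1-1/q)}\int_0^\infty t^{-1/q}e^{-t}J(t)^d\,dt,\qquad J(t)=\int\phi(y)e^{-t|y|^q}dy .$$
Fix $1<A<A_q$. Since $J(1)=\int\chi g_q$, we can choose $\chi$ approximating $\operatorname{sign}(g_q)$ so that $J(1)>A$. By continuity, $J>A$ on an interval around $1$. Neither choice depends on $K$.

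Take the even value $d\in\{K-2,K-1\}$. The integrand is then non-negative, so (11) gives $h_{q,K}\ge cA^{K-2}$ with $c$ independent of $K$. Letting $A\uparrow A_q$ proves (b).

**Proof of (c).** Take $d=2$ and $r_0=1$. For $R=\ell_\infty$, the derivative $\partial_KR(\beta(x))$ is almost everywhere the indicator of $[-1,1]^2$. The left side of (11) is therefore
$$\Big(\frac1\pi\int\chi(\xi)\frac{\sin\xi}{\xi}\,d\xi\Big)^2 .$$
Its supremum over $\chi$ is $\big(\frac2\pi\int_1^{r_1}|\sin\xi|\,d\xi/\xi\big)^2$, which has order $\log^2r_1$. Letting $r_1\to\infty$ contradicts (11) for any finite $h_{\infty,K}$. ∎

### 3.5 Proof of Theorem 4

**Limit on the gain.** We use the theorem of Garnaev and Gluskin [9]; see also [8]. For $1\le r<K$, every subspace of $\mathbb R^K$ of codimension at most $r$ contains a vector $x\ne0$ with
$$\|x\|_2^2\ge c\min\{1,r^{-1}\log(eK/r)\}\,\|x\|_1^2,$$
where $c$ is universal.

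If $h(R,U)<\infty$, then $R(\beta)=\sum_kc_k|\beta_k|+\sum_ld_l|\langle u_l,\beta\rangle|$ for some real coefficients. For $v$ orthogonal to $u_1,\dots,u_r$, put $x=(c_kv_k)_k$. Then
$$R(v)\le\|x\|_1,\qquad\mathbb E\langle\nabla R(g),v\rangle^2=\mathbb E\Big(\sum_kx_k\operatorname{sign}g_k\Big)^2=\|x\|_2^2 .$$
The first inequality shows that $v\mapsto x$ is injective, so $x$ ranges over a subspace of codimension at most $r$. The upper bound on $\mathcal G(R)$ follows.

**A norm attaining the limit.** Let $t^2=\varepsilon r/\log(eK/r)$, where $\varepsilon$ is a small universal constant. If $t<1$, the $\ell_1$ norm attains the stated order. So assume $t\ge1$, which implies $K>1/\varepsilon$.

The set $Q=\{v:\|v\|_2\le1,\ \|v\|_1\le t\}$ has Gaussian width [17]
$$w=\mathbb E\sup_{v\in Q}\langle g,v\rangle\le Ct\sqrt{\log(eK/t^2)}.$$
Thus $w^2\le C\varepsilon(2+\log(1/\varepsilon))r$, and $w\le\sqrt r/100$ for small $\varepsilon$.

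Let $F$ be an $r\times K$ standard Gaussian matrix. Chevet's inequality, and symmetrization followed by contraction [12], give respectively
$$\mathbb E\sup_Q\|Fv\|_2\le\sqrt r+w,\qquad\mathbb E\sup_Q\Big|\frac{\|Fv\|_1}r-\sqrt{\frac2\pi}\|v\|_2\Big|\le\frac{4w}{\sqrt r}.$$
By Markov's inequality, with probability at least $0.7$ these two suprema are at most $10\sqrt r$ and $1/4$. Since $K$ is large, with probability at least $0.9$ we also have $\|F\|_2\le3\sqrt K$, and every row of $F$ has length at least $\sqrt K/2$. Fix $F$ with all four properties, and define
$$R(\beta)=\frac{\|\beta\|_1}t+\frac{\|F\beta\|_1}r .$$
Taking the $u_l$ to be the normalized rows of $F$, we have $h(R,U)=1$.

On the boundary of $Q$, either $\|v\|_1=t$, or $\|v\|_2=1$ and $\|Fv\|_1/r\ge\sqrt{2/\pi}-1/4$. In both cases $R(v)\ge1/2$. The unit ball of $R$ is therefore contained in $2Q$.

The Gram matrix $\Lambda$ of the $u_l$ satisfies $\|\Lambda\|_2\le36$. By the arcsine law, the covariance of $\operatorname{sign}(Fg)$ has entries $\frac2\pi\arcsin\Lambda_{ll'}$. It is thus a convex combination of entrywise powers of $\Lambda$. By the Schur product theorem, each such power has norm at most $\|\Lambda\|_2$. Consequently, for $R(v)\le1$,
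$$\big(\mathbb E\langle\nabla R(g),v\rangle^2\big)^{1/2}\le\frac{\|v\|_2}t+\frac{6\|Fv\|_2}r\le\frac2t+\frac{120}{\sqrt r}\le\frac{122}t .$$
Hence $\mathcal G(R)\ge t^2/122^2$. ∎

## 4 An explicit example

Lemma 2 is non-constructive, but a simple list already separates $\ell_1/\ell_\infty$ from all the Lassos when $K$ is large. Take all vectors in $\mathbb R^K$ with one entry equal to $2$ and the others equal to $\pm1$. The gradients of $\ell_\infty$ average to $\mathbf 1/K$, so $\alpha=1$.

We claim that $\delta\le6/\sqrt K$ for $U=\mathbb S$. Order the coordinates so that $|u_1|\ge\dots\ge|u_K|$, and consider the vectors whose entry $k$ equals $2$. Their average sign is $\mathbb E\operatorname{sign}(V+2u_k)$, where $V=\sum_{l\ne k}\epsilon_lu_l$ and the $\epsilon_l$ are independent uniform signs. By symmetry, this is zero if $u_k=0$, and otherwise its absolute value is at most $\mathbb P[|V|\le2|u_k|]$.

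At least $k-1$ coefficients of $V$ have modulus at least $|u_k|$. By the Erdős–Littlewood–Offord inequality [6], any open interval of length $2|u_k|$ has probability at most
$$2^{-(k-1)}\binom{k-1}{\lfloor(k-1)/2\rfloor}\le k^{-1/2}.$$
Three such intervals cover $[-2|u_k|,2|u_k|]$. So $\delta\le K^{-1}\sum_k3k^{-1/2}\le6/\sqrt K$.

Now use this list in Design I, with any fixed $\kappa>1$. Since $|(Zv)_i|\le R(v)$, we have $\psi_{\ell_\infty}\le\kappa s$. By Proposition 1(a) and the argument of Section 3.3, $\ell_1/\ell_\infty$ has a sharp threshold at $n=2\kappa sL$. Each full Lasso, and also $\ell_1/\ell_2$, succeeds once
$$n\ge2(1+\nu)(1+36\kappa/K)\,sL.$$

For every norm, $\psi_R\le s/\lambda_{\min}(\Sigma_{SS})\le\kappa\psi_{\mathbb S}$. Thus, as $K$ grows, $\ell_1/\ell_\infty$ approaches the largest loss that any row norm can have against $\mathbb S$ at condition number $\kappa$. This occurs although all tasks have the same support and the entries of each row agree in magnitude within a factor of two.

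## 5 Discussion

Against separate Lassos, the guarantee of [15] for $\ell_1/\ell_2$ degrades by exactly the factor $1+(1-1/K)(\kappa-1)$, and no coupled row norm avoids a loss over all covariances. Against the hardest contrast, the guarantee holds for every covariance. With three or more tasks, $q=2$ is the largest exponent for which it does. A benchmark with a linear number of additional contrasts is necessary and sufficient to combine such a guarantee with an isotropic gain of order $K$.

Our sample-size statements concern fixed $K$ and deterministic regularization sequences. The upper bounds of Theorem 2 require regular rows, which for polyhedral norms excludes exact zeros or ties. The exact price at a fixed condition number remains open for norms and benchmarks other than those of Theorem 1.
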